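# A short proof of the continuity relationships in reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Lan, Bellemare and Castro (2021) describe how four kinds of continuity pass between the model, the policy and the value functions of a Markov decision process. Such results are usually proved by carrying a regularity property through value iteration and passing to the limit. We work with the value function directly. Its failure to be continuous is measured by a finite number, and Bellman's equation shows that this number is at most $\gamma$ times itself. The argument treats optimal and policy values together and weakens the theorem's Lipschitz hypothesis. One two-action family gives all the non-implications. The published statement also needs a correction: two of its locally Lipschitz implications hold when transitions are compared in total variation, but fail for the Wasserstein distance.

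## Introduction

When the model is continuous, a discounted value function cannot have a jump without having a larger one.

As an illustration, take one action, a bounded continuous reward $R$ and a continuous deterministic transition map $f$, so that $V=R+\gamma\,V\circ f$. A jump of size $j$ at $s$ forces a jump of size at least $j/\gamma$ at $f(s)$. The supremum $J$ of all jump sizes is finite and satisfies $J\le\gamma J$. Hence $V$ is continuous.

In this paper we turn this observation into a proof of Theorem 1 of Le Lan et al. (2021). Two facts are needed: combining actions does not enlarge jumps, and neither does averaging over next states.

## Overview

Our first contribution is the proof. Le Lan et al. pass from the model to the Q-functions by two inductions on value iterates in the locally continuous case. For Lipschitz continuity they cite Gelada et al. (2019) and Rachelson and Lagoudakis (2010). They give no argument for this step in the other two cases.

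The simplest earlier method we know is to find a closed class of functions that the Bellman operator preserves, and then apply the contraction mapping theorem (Stokey and Lucas, 1989). For Lipschitz results see Hinderer (2005) and Dann et al. (2026, Proposition 16). Uniform continuity under Lipschitz dynamics has been treated through concave moduli and Jensen's inequality, by Harder and Peitz (2024) for a fixed policy and by Gracia and Lahijanian (2026) for a finite horizon. Our proof needs no iterates, invariant class, fixed-point theorem or concave modulus. It also replaces the theorem's two Lipschitz conditions by the weaker of them.

The ingredients have precedents. Bounding $V(s)-V(t)-Kd(s,t)$ is the doubling of variables used for viscosity solutions (Ishii and Lions, 1990); Anttila et al. (2025) discuss its relation to couplings. Semicontinuous envelopes are standard in that subject too. The estimates in our Lemma 1 occur in Le Lan et al., and the total variation estimate is well known (see, e.g., Sinclair et al., 2019). We prove each of them here.

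Our second contribution is to identify the exact scope of the theorem, which does not name a distance between transition laws. We treat both usual choices. Under neither is every published clause true, so for each we prove the true clauses and refute the rest. One of the refuting examples is due to Maran et al. (2023).

## Background

The state space $(S,d)$ is a pseudo-metric space with its Borel $\sigma$-algebra. The action set $A$ is finite, as in the proofs of Le Lan et al. It carries the identity metric, and $S\times A$ carries the metric $d(s,t)+\mathbf 1[a\ne b]$.

The reward $R:S\times A\to[0,R_{\max}]$, the transition kernel $P$ and the stochastic policy $\pi$ are measurable, and $0\le\gamma<1$. Put $V_{\max}=R_{\max}/(1-\gamma)>0$. For $x=(s,a)$ we write $Pg(x)=\int g\,dP_x$.

We use only the following standard properties of value functions (Blackwell, 1965), which are also the starting point of Le Lan et al. They are measurable, take values in $[0,V_{\max}]$, and satisfy

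$$
Q=R+\gamma PV,\qquad V^*(s)=\max_aQ^*(s,a),\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a). \tag{1}
$$

Here and below, $(V,Q)$ stands for either $(V^*,Q^*)$ or $(V^\pi,Q^\pi)$.

### Metrics, jumps, and continuity

The four notions are continuity at every point (**LC**), uniform continuity (**UC**), Lipschitz continuity on a ball around each point (**LLC**), and global Lipschitz continuity (**ULC**). ULC implies all four, and each implies LC.

**Definition 1.** For a bounded real function $g$ on a pseudo-metric space, and $K>0$, let

$$
\begin{aligned}
J_{\rm LC}(g)&=\sup_x\ \inf_{\delta>0}\ \sup_{y:\,d(x,y)<\delta}|g(x)-g(y)|,\\
J_{\rm UC}(g)&=\inf_{\delta>0}\ \sup_x\ \sup_{y:\,d(x,y)<\delta}|g(x)-g(y)|,\\
J_K(g)&=\sup_{x,y}\big(|g(x)-g(y)|-Kd(x,y)\big).
\end{aligned}
$$

These numbers are finite and nonnegative. They vanish exactly when $g$ is LC, UC or $K$-Lipschitz, respectively. The first two are seminorms.

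### Distances between distributions

The Wasserstein distance $W(\mu,\nu)$ is the infimum of $\mathbb E\,d(X,Y)$ over couplings $X\sim\mu$, $Y\sim\nu$. For bounded measurable $g$, taking expectations in $|g(X)-g(Y)|\le Kd(X,Y)+J_K(g)$ gives

$$
\Big|\int g\,d\mu-\int g\,d\nu\Big|\le K\,W(\mu,\nu)+J_K(g). \tag{2}
$$

Continuity of $\pi$ refers to $W$ over the identity metric on $A$. Continuity of $P$ can be read in two ways.

- In the **Wasserstein reading**, UC, LLC and ULC refer to $W$. For LC we ask only that $Pg$ be LC for every bounded Lipschitz $g$. This covers weak continuity, the most general hypothesis of Le Lan et al. By (2), it also covers continuity in $W$.
- In the **total variation reading**, all four notions refer to $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$.

We write $L_R,L_P,L_\pi$ for Lipschitz constants in the state variable. For $R$ and $P$ these are uniform over actions, and any Lipschitz constant on $S\times A$ will serve.

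## Continuity relationships

In the diagram below, an arrow says that a given kind of continuity passes from its tail to its head. The node $P+R$ requires that kind of continuity of both $P$ and $R$. A label requires it of $\pi$ as well.

$$
V^\pi\ \xleftarrow{\ \pi\text{-cont}\ }\ Q^\pi\ \xleftarrow{\ \pi\text{-cont}\ }\ P+R\ \longrightarrow\ Q^*\ \longrightarrow\ V^*
$$

**Theorem 1.**

**(a)** *The two outer arrows hold for LC, UC, LLC and ULC.*

**(b)** *In the Wasserstein reading, the two inner arrows hold for LC and UC. Both hold for ULC if $\gamma L_P<1$.*

**(c)** *In the total variation reading, the two inner arrows hold for all four notions, with no condition on $L_P$ or $\pi$.*

**(d)** *For each notion and either reading, every implication between two nodes that is not given by a directed path has a counterexample with $\pi$ constant. The label on $Q^\pi\to V^\pi$ cannot be removed. In the Wasserstein reading, neither can the other label.*

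For ULC of $Q^\pi$, Le Lan et al. assume $\gamma L_P(1+L_\pi)<1$, so (b) strengthens their result. Part (c) shows that their inner label is superfluous in total variation. The only claims of theirs left undecided are the inner LLC arrows in the Wasserstein reading, and these are false.

**Proposition 2.** *In the Wasserstein reading, $Q^*$ and $Q^\pi$ can fail to be LLC in each of the following situations, with $\pi$ constant:*

1. *$S$ is compact, $P$ and $R$ are ULC, and $\gamma L_P=1$;*
2. *$R$ is LLC, $P$ is ULC, and $\gamma L_P<1$.*

The first case also shows that the strict inequality in (b) is needed. The appendix proves both results in full.

## Discussion

The inner LC and UC arrows come from the outer ones by closing a loop:

$$J(V)\le J(Q)\le\gamma J(V).$$

The Lipschitz case closes in the same way, with $J_K$. The usual Lipschitz seminorm would not do, since it might be infinite and could not then be absorbed. Earlier proofs exclude that possibility by working with iterates. By contrast, $J_K(V)$ is finite because $V$ is bounded.

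For the LC clause alone, the classical contraction proof is about as short as ours. The saving comes in the theorem as a whole, where two lemmas and inequality (2) serve both value functions and every notion in (b).

Finiteness of $A$ cannot simply be dropped. With $A=\mathbb N$, $S=[0,1]$, $\gamma=0$ and $R(s,a)=\min(as,1)$, the function $Q^*=R$ is LC, while $V^*=\mathbf 1[s>0]$ is not.

# Appendix

## Proofs for the continuity relationships

### The implications

Put $\tau(s,t)=W(\pi(\cdot|s),\pi(\cdot|t))$ in the policy case. In the optimal case put $\tau=0$ and $L_\pi=0$.

**Lemma 1 (Combining actions).** *For all $s,t\in S$,*

$$|V(s)-V(t)|\le\max_a|Q(s,a)-Q(t,a)|+V_{\max}\,\tau(s,t).$$

*Proof.* Replacing $Q(s,\cdot)$ by $Q(t,\cdot)$ changes its maximum, or any fixed weighted average, by at most the first term. In the policy case we must also replace the weights $\pi(\cdot|s)$ by $\pi(\cdot|t)$. Since $Q(t,\cdot)$ is $V_{\max}$-Lipschitz on $A$, (2) bounds this change by the second term. ∎

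**Lemma 2 (Averaging over next states).** *Let $g:S\to\mathbb R$ be bounded and measurable, and use the Wasserstein reading. If $P$ is LC, then $J_{\rm LC}(Pg)\le J_{\rm LC}(g)$. If $P$ is UC, then $J_{\rm UC}(Pg)\le J_{\rm UC}(g)$.*

*Proof.* **LC.** The envelope $u(s)=\inf_{\delta>0}\sup_{d(s,t)<\delta}g(t)$ is upper semicontinuous and satisfies $g\le u\le g+J_{\rm LC}(g)$. The function $Pu$ is upper semicontinuous too. Indeed, $u$ is the decreasing limit of the bounded Lipschitz functions $u_n=\sup_t\,[u(t)-n\,d(\cdot,t)]$, so by monotone convergence $Pu=\inf_nPu_n$ is an infimum of continuous functions. Hence

$$\limsup_{y\to x}Pg(y)\le Pu(x)\le Pg(x)+J_{\rm LC}(g).$$

Applying this to $-g$ as well proves the claim.

**UC.** Fix $\delta>0$, let $m_\delta=\sup_{d(s,t)<\delta}|g(s)-g(t)|$, and take $K>2\|g\|_\infty/\delta$. Pairs at distance at least $\delta$ contribute negatively to $J_K(g)$, so $J_K(g)\le m_\delta$. By (2),

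$$|Pg(x)-Pg(y)|\le K\,W(P_x,P_y)+m_\delta.$$

As $P$ is UC, this gives $J_{\rm UC}(Pg)\le m_\delta$. Take the infimum over $\delta$. ∎

**Proof of Theorem 1(a).** The distance from $(s,a)$ to $(t,a)$ is $d(s,t)$. So each of the finitely many differences on the right of Lemma 1, and $\tau$, obeys the bound that defines the notion in question. Taking the smallest of their radii and the largest of their constants gives a bound of the same kind for $V$. ∎

**Proof of Theorem 1(b).** **LC and UC.** Let $J$ be $J_{\rm LC}$ or $J_{\rm UC}$. In Lemma 1 let $d(s,t)\to0$, at fixed $s$ or uniformly, respectively. Then $\tau\to0$, and the upper limit commutes with the finite maximum, so $J(V)\le J(Q)$. By (1), $J(R)=0$ and Lemma 2,

$$J(V)\le J(Q)\le\gamma J(PV)\le\gamma J(V).$$

Since $J(V)$ is finite and $\gamma<1$, we get $J(V)=J(Q)=0$.

**ULC.** Since $\gamma L_P<1$, we can choose $K>0$ with $L_R+\gamma L_PK+V_{\max}L_\pi\le K$. Lemma 1, (1) and (2) give

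$$
\begin{aligned}
|V(s)-V(t)|&\le(L_R+\gamma L_PK+V_{\max}L_\pi)\,d(s,t)+\gamma J_K(V)\\
&\le Kd(s,t)+\gamma J_K(V).
\end{aligned}
$$

Thus $J_K(V)\le\gamma J_K(V)$, so $J_K(V)=0$. By (2), $PV$ is ULC on $S\times A$, and hence so is $Q=R+\gamma PV$. ∎

**Proof of Theorem 1(c).** From $PV(x)=\int_0^{V_{\max}}P_x(V>c)\,dc$ we obtain

$$|Q(x)-Q(y)|\le|R(x)-R(y)|+\gamma V_{\max}\,\mathrm{TV}(P_x,P_y).$$

This passes each of the four notions from $R$ and $P$ to $Q$. ∎

*Remark.* The constants quoted in the appendix of Le Lan et al. also follow. In (b), take $L_R,L_P$ on $S\times A$, and let $L$ be the least Lipschitz constant of $Q$, now known to be finite. The proof of Lemma 1 works with $L$ in place of $V_{\max}$, so $V$ is $L(1+L_\pi)$-Lipschitz. Then (1) and (2) give $L\le L_R+\gamma L_P(1+L_\pi)L$. Hence $L\le L_R/(1-\gamma L_P(1+L_\pi))$ whenever the denominator is positive.

### The counterexamples

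**Proof of Theorem 1(d).** Let $S=[0,1]$, $A=\{1,2\}$, $\gamma=\tfrac12$ and $h(s)=\mathbf 1[s>0]$. Both actions lead from $s$ to $f(s)$, where $f\circ f=f$.

Write $r(s)=\max_aR(s,a)$ in the optimal case and $r(s)=\sum_a\pi(a|s)R(s,a)$ in the policy case. By (1), $V=r+\tfrac12V\circ f$. Composing with $f$ gives $V\circ f=2\,r\circ f$, so

$$V=r+r\circ f,\qquad Q=R+r\circ f.$$

These formulas give the table below, in which a pair lists the values at the two actions.

| Row | $f$ | $R$ | $\pi(2\mid s)$ | $Q^\pi$ | $V^\pi$ | $Q^*$ | $V^*$ |
|---|---|---|---|---|---|---|---|
| 1 | $h$ | $(0,s)$ | $0$ | $(0,s)$ | $0$ | $(h,s+h)$ | $s+h$ |
| 2 | $h$ | $(s,1)$ | $0$ | $(s+h,1+h)$ | $s+h$ | $(s+1,2)$ | $2$ |
| 3 | $h$ | $(1,h)$ | $0$ | $(2,1+h)$ | $2$ | $(2,1+h)$ | $2$ |
| 4 | $s$ | $(0,1)$ | $h$ | $(h,1+h)$ | $2h$ | $(1,2)$ | $2$ |
| 5 | $0$ | $(0,1)$ | $h$ | $(0,1)$ | $h$ | $(1,2)$ | $2$ |

Every entry without $h$ is ULC, and every entry with $h$ fails to be LC. Each row therefore serves for all four notions. When $f=h$, the kernel is not LC in either reading, because $Pg=h$ for $g(s)=s$.

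Of the twenty ordered pairs of distinct nodes, six are joined by directed paths. The first three rows exclude the other fourteen.

- Row 1 excludes the six implications from $Q^\pi$ or $V^\pi$ to $P+R$, $Q^*$ or $V^*$.
- Row 2 excludes the six from $Q^*$ or $V^*$ to $P+R$, $Q^\pi$ or $V^\pi$.
- Row 3 excludes $V^\pi\to Q^\pi$ and $V^*\to Q^*$.

In row 4, $P$ is ULC in $W$ with $\gamma L_P=\tfrac12$, so the label on $P+R\to Q^\pi$ is needed. Row 5 shows the same for the label on $Q^\pi\to V^\pi$. ∎

**Proof of Proposition 2.** Take one action, $\gamma=\tfrac12$ and a deterministic transition map $f$. All four value functions then equal $V(s)=\sum_{n\ge0}2^{-n}R(f^n(s))$. For the two cases, use:

1. $S=[0,1]$, $f(s)=\min(2s,1)$ and $R(s)=s$, so that $L_P=2$. This is the construction of Maran et al. (2023, Example 2); these parameters appear in Haußmann et al. (2026).
2. $S=[0,\infty)$, $f(s)=s+1$ and $R(s)=\min\{1,\,2^s\operatorname{dist}(s,\mathbb Z)\}$, so that $L_P=1$ and $R$ is LLC.

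In both cases $V(0)=0$, and for each fixed $n$ we have $2^{-n}R(f^n(s))/s\to1$ as $s\downarrow0$. All terms are nonnegative, so $V(s)/s\to\infty$. Hence $V$ is not LLC at $0$. ∎
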